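# A linear-time algorithm and a nearly matching low-degree bound for sparse group PCA at every loading vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-cellular programs can be modeled as principal components that are sparse across genes and across the cell types of each gene. We ask how many samples an efficient method needs to recover a given component, and how much the two levels of sparsity help. We work in the Gaussian single-spike model with known noise variance, and allow any number of nested levels of groups, with equal group sizes within each level. To every loading vector and target overlap we assign an explicit threshold. A thresholded power iteration attains this threshold up to a factor $\log^2p$ when the spike strength is bounded. It takes $O(np)$ operations in total and needs no knowledge of the loadings. Conversely, polynomial estimators of polylogarithmic degree fail a polylogarithmic factor below the threshold, even if they know the loading vector up to relabeling and signs. For flat loadings, combining the two levels does not lower the order of the threshold below that of the better single level. For other loadings it can lower the order from $k^2$ to $k$, and no larger power can be gained.

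## 1. Introduction

A multi-cellular program (MCP) is a pattern of gene expression that varies jointly across several cell types. Xu, Lei and Roeder (2026) model it as a principal component whose $p=GT$ coordinates form $G$ genes, each measured in $T$ cell types. Few genes take part in a program, and each may do so in only some cell types. Their method, SGPCA, applies a group threshold and then an entry threshold inside power iteration, at cost $O(np)$ per step.

Their theory assumes $T=o(\log G)$ and loadings in weak-$\ell_r$ balls of bounded radius. A bounded number of coordinates then carries most of the signal, so the program is easy to locate. Locating it becomes the main difficulty when it is spread over many coordinates. A component with $k$ equal entries can be estimated from about $k$ samples, but known efficient methods need about $\min(k^2,p)$, and there is evidence that this cost is unavoidable (Berthet and Rigollet, 2013; Brennan and Bresler, 2019). This leaves a basic question. Which programs can be found efficiently from $n$ samples, and when does hierarchical sparsity make the difference?

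In this paper we answer the question for each loading vector $\mathbf v$ separately, up to logarithmic factors, with low-degree polynomials as the model of efficient estimation. The data are Gaussian with covariance $\mathbf I+\theta\mathbf v\mathbf v^\top$, the strength $\theta$ is bounded, and groups at the same level have equal size. We define an explicit function $F(\gamma)$, which measures the energy of $\mathbf v$ that blockwise shrinkage extracts from $\sqrt\gamma\,\mathbf v$ plus white noise. The sample size for squared overlap $\mu$ is then $N^*/\theta^2$, where

$$
N^*=\sup_{\gamma:\,F(\gamma)<\mu}\ \min\Big\{\gamma^2,\ \frac{\gamma}{F(\gamma)}\Big\}.
$$

We make three contributions. First, a single linear-time algorithm attains this sample size for all $\mathbf v$ (Theorem 3.1). SGPCA keeps a coordinate only if it passes both thresholds. Our algorithm keeps a coordinate if it passes at any level.

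Second, we prove that low-degree polynomial estimators cannot do much better at any $\mathbf v$ (Theorem 3.2). The bound concerns estimation directly and involves only relabelings and sign changes of $\mathbf v$. It holds even if the estimator is told where all sufficiently strong groups and entries are.

Third, we determine how much the second level of sparsity can help (Section 4). The gain over the better single level is absent for flat loadings, can be polynomial for power-law loadings, and is quadratic in the extreme case.

### 1.1 Other Related Works

Diagonal thresholding is due to Johnstone and Lu (2009), and iterative thresholding to Ma (2013). Xiao and Xiao (2024) give a convex relaxation for group and entry sparsity. Ding, Kunisky, Wein and Bandeira (2024) prove low-degree detection bounds for ordinary sparse PCA. Wang, Lou and Pananjady (2023) study algorithms and barriers for classes of structured supports.

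The closest result on individual loading vectors is that of Xu, Wang and Eldar (2025). For a $k$-sparse vector without groups and fixed $\theta$, their algorithm succeeds with $n\gtrsim\max_{j\le k}jE_j^{-2}\log p$, where $E_j$ is the energy of the $j$ largest entries. Without groups our threshold is closely related to theirs, and our main addition is the lower bound. We know of no earlier threshold for individual grouped loading vectors.

Several of our tools are borrowed.

- The recursion behind $N^*$ resembles state evolution for approximate message passing (Deshpande and Montanari, 2014).
- The weights are a form of block thresholding (Cai, 1999).
- Cai, Ma and Wu (2013) added Gaussian noise to decouple the two sides of a power step.
- The lower bound starts from the cumulant inequality of Schramm and Wein (2022). Even, Giraud and Verzelen (2025) applied it to other models with latent permutations.
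- The centering in Lemma B.2 follows an idea of Han and Niles-Weed (2024).

The new step in the lower bound is to control whole cumulant tensors in Frobenius norm. This separates the spiked model from the prior and permits an induction over the levels of the hierarchy.

### 1.2 Notation and Organization

We write $[p]=\{1,\dots,p\}$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm of a matrix or tensor. A subscript $U$ restricts to the coordinates in $U$. The letters $c,C$ denote positive absolute constants that may change between lines.

Section 2 describes the algorithm and Section 3 states the main theorems. Section 4 compares one and two levels of sparsity, and Section 5 discusses limitations. Proofs are in Appendices A–C.

## 2. Methodology

We observe the $n\times p$ matrix

$$
\mathbf X=\sqrt\theta\,\mathbf q\mathbf v^\top+\mathbf Z,\qquad \|\mathbf v\|=1,\quad\theta>0, \tag{2.1}
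$$

where the entries of $\mathbf q\in\mathbb R^n$ and $\mathbf Z$ are independent standard Gaussians. The rows of $\mathbf X$ have covariance $\Sigma=\mathbf I+\theta\mathbf v\mathbf v^\top$.

A *hierarchy of depth* $h\ge1$ is a sequence of nested partitions $\mathcal P_0,\dots,\mathcal P_h$ of $[p]$. Here $\mathcal P_0=\{[p]\}$, the partition $\mathcal P_h$ consists of singletons, and each set of $\mathcal P_{l-1}$ splits into $d_l\ge2$ sets of equal size, called its children. We call all these sets *nodes*. There are at most $2p$ nodes, and $h\le\log_2p$.

The MCP setting has $h=2$, $d_1=G$ and $d_2=T$. Ordinary sparse PCA has $h=1$.

### 2.1 Multilevel Thresholding Algorithm

Fix an accuracy $\varepsilon\in(0,1/2]$ and put

$$
\ell=3\log p,\qquad R=\lceil\log_2p\rceil+3,\qquad \beta=\frac{\varepsilon^2}{192(h+1)}.
$$

Split the rows of $\mathbf X$ into batches $\mathbf X_0,\dots,\mathbf X_R$, each of size $n_0=\lfloor n/(R+1)\rfloor$.

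**Algorithm 1.**

*Initialization.* Let $\hat\Sigma=\mathbf X_0^\top\mathbf X_0/n_0$. Choose the node $\hat U$ maximizing $(\operatorname{tr}\hat\Sigma_{UU}-|U|)/\sqrt{|U|}$. Apply $R$ power steps with $\hat\Sigma_{\hat U\hat U}-\mathbf I$ to a standard Gaussian vector. Normalize and pad with zeros to obtain $\hat{\mathbf v}^{(0)}$.

*For* $t=1,\dots,R$:

1. **Decoupling.** Draw standard Gaussian matrices $\mathbf Z',\mathbf Z''$. Apply a fixed $3\times3$ orthogonal matrix with first column $(1,1,1)^\top/\sqrt3$ to the triple $(\mathbf X_t,\mathbf Z',\mathbf Z'')$. Call the result $(\mathbf X^{(1)},\mathbf X^{(2)},\mathbf X^{(3)})$.

2. **Multiplication.** Let $\boldsymbol\xi$ be the unit vector along $\mathbf X^{(1)}\hat{\mathbf v}^{(t-1)}$. Set $\mathbf y=\mathbf X^{(2)\top}\boldsymbol\xi$ and $\mathbf y'=\mathbf X^{(3)\top}\boldsymbol\xi$.

3. **Thresholding.** For every node $U$ and coordinate $j$, set
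$$
S_U=\|\mathbf y_U\|^2-|U|,\qquad w_U=\Big(1\wedge\frac{\beta S_U}{|U|}\Big)\mathbf 1\big\{S_U\ge16\ell\sqrt{|U|}\big\},\qquad W_j=\max_{U\ni j}w_U.
$$

4. **Normalization.** Let $\hat{\mathbf v}^{(t)}$ be the unit vector along $(W_jy'_j)_{j\in[p]}$. If this vector is zero, keep the previous iterate.

*Output* $\hat{\mathbf v}=\hat{\mathbf v}^{(R)}$.

### 2.2 Tuning and Computation

The only tuning parameter is $\varepsilon$. The algorithm uses neither $\theta$ nor any sparsity level.

The initialization needs the diagonal of $\hat\Sigma$ and $R$ matrix-vector products, each costing $O(n_0p)$. Each later round costs $O(n_0p)$, because the weights are obtained from one pass up the hierarchy and one pass down. The total is $O(np)$ arithmetic operations and Gaussian draws.

## 3. Statistical Property

**Formal Setup.** Fix a hierarchy and a unit vector $\mathbf v$ in model (2.1). We make no sparsity assumption. A *symmetry* is a signed permutation of the coordinates that maps nodes to nodes. In the MCP setting, a symmetry relabels the genes, relabels the cell types separately within each gene, and changes signs.

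**Key Quantities.** Let $e_U=\|\mathbf v_U\|^2$ be the energy of node $U$. For $\gamma>0$, call $U$ *visible* if $\gamma e_U\ge\sqrt{|U|}$, and *resolved* if $\gamma e_U\ge|U|$. These are the scales at which $\mathbf v_U$ can be detected and estimated, respectively, from $\sqrt\gamma\,\mathbf v$ plus white noise. Define

$$
\omega_U(\gamma)=\Big(1\wedge\frac{\gamma e_U}{|U|}\Big)\mathbf 1\{U\text{ is visible}\},\qquad F(\gamma)=\sum_{j=1}^pv_j^2\max_{U\ni j}\omega_U(\gamma).
$$

The function $F$ is nondecreasing and takes values in $[0,1]$. With the convention $\gamma/0=\infty$, put

$$
N_\gamma=\gamma^2\wedge\frac\gamma{F(\gamma)},\qquad N^*=N^*(\mathbf v,\mu)=\sup\{N_\gamma:F(\gamma)<\mu\},\qquad\mu\in(0,1]. \tag{3.1}
$$

These quantities are invariant under symmetries. Let $\gamma_0=\min_U\sqrt{|U|}/e_U$ be the level at which the first node becomes visible.

**Lemma 3.1.**

(a) $\sum_U\omega_U(\gamma)e_U\le(h+1)F(\gamma)$.

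(b) Every visible node satisfies $F(\gamma)\ge\omega_U(\gamma)e_U\ge1/\gamma$.

(c) $1\le\gamma_0^2\le N^*\le p$.

### 3.1 Main Results

**Theorem 3.1 (upper bound).** Under model (2.1), let $\mu\in(0,1]$ and $\varepsilon\in(0,1/2]$. If

$$
n\ \ge\ C\,\frac{(1+\theta)^2}{\theta^2}\,\frac{\log^2p}{\varepsilon^2}\,N^*(\mathbf v,\mu),
$$

then Algorithm 1 satisfies $\langle\hat{\mathbf v},\mathbf v\rangle^2\ge(1-\varepsilon)\mu$ with probability at least $1-C/p$.

For the lower bound, let $\tilde{\mathbf v}$ be the image of $\mathbf v$ under a uniformly random symmetry, and generate $\mathbf X$ from (2.1) with loading vector $\tilde{\mathbf v}$. The estimator knows $\mathbf v$ and $\theta$. It also receives *side information at level* $\gamma$, which consists of:

- the position to which each visible node was moved;
- the position and sign of each coordinate that lies in a resolved node.

A *degree-$D$ estimator* is a $p\times p$ matrix $\mathbf f$ whose entries are polynomials of degree at most $D$ in $\mathbf X$. Their coefficients may depend arbitrarily on the side information.

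**Theorem 3.2 (lower bound).** Let $\gamma>0$, $D\ge1$ and $\varepsilon\in(0,1]$. If

$$
n\theta^2\ \le\ \frac{c\,\varepsilon\,N_\gamma}{D^4(D+h^2)^2}, \tag{3.2}
$$

then every degree-$D$ estimator with side information at level $\gamma$ satisfies

$$
\mathbb E\|\mathbf f-\tilde{\mathbf v}\tilde{\mathbf v}^\top\|_F^2\ \ge\ 1-(1+\varepsilon)F(\gamma)^2-\frac{14h^2}{N_\gamma}.
$$

In particular, suppose (3.2) holds with $N^*/2$ in place of $N_\gamma$. Choosing $\gamma$ with $F(\gamma)<\mu$ and $N_\gamma\ge N^*/2$ gives risk at least $1-(1+\varepsilon)\mu^2-28h^2/N^*$.

The two theorems measure accuracy on the same scale. A unit vector with $\langle\hat{\mathbf v},\mathbf v\rangle^2\ge\mu$ satisfies $\|\mu\hat{\mathbf v}\hat{\mathbf v}^\top-\mathbf v\mathbf v^\top\|_F^2\le1-\mu^2$. For bounded $\theta$, fixed $\varepsilon$ and $D$ polylogarithmic in $p$, the two sample sizes differ by a polylogarithmic factor. This factor is uniform over loading vectors and hierarchies.

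**Interpretation of the threshold.** Suppose an iterate has squared overlap $m$. One multiplication then yields $\sqrt\gamma\,\mathbf v$ plus white noise, with $\gamma$ of order $n\theta^2m$ up to logarithms. Thresholding turns this into squared overlap about $F(\gamma)$. The iteration therefore advances past level $\gamma$ if $n\theta^2$ exceeds $\gamma/F(\gamma)$. The sample variances supply information at level $\sqrt{n\theta^2}$ before any iteration, so level $\gamma$ is also passed if $n\theta^2$ exceeds $\gamma^2$. The threshold $N^*$ is the cost of the hardest level on the way to $\mu$.

**Remark 3.1 (comparison with SGPCA).** Under the bounded weak-$\ell_r$ assumption of Xu, Lei and Roeder (2026), we have $1-F(\gamma)\le\sum_jv_j^2\mathbf 1\{v_j^2<1/\gamma\}\lesssim\gamma^{-(1-r/2)}$. Hence $N^*=O(1)$ for each fixed $\mu<1$. Their theorem gives a convergence rate in this regime. Ours concerns the sample size at which recovery becomes feasible, and $N^*$ may be anywhere between $1$ and $p$.

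**Remark 3.2 (scope of the lower bound).** Theorem 3.2 is unconditional, but it does not cover all polynomial-time algorithms. Algorithm 1 is not itself a polynomial, since it thresholds repeatedly. This is why we grant side information: the polynomial receives for free the nodes that thresholding at level $\gamma$ is designed to find.

## 4. The Gain from Combining Two Levels

Consider the MCP hierarchy. We compare $N^*$ with two single-level thresholds.

- $N_{\rm ent}$ is the threshold (3.1) of $\mathbf v$ for the hierarchy of depth one, which ignores genes.
- $N_{\rm gene}$ is the threshold of the vector obtained by spreading the energy of each gene evenly over its $T$ entries.

By Theorem 3.2, $N_{\rm ent}$ limits low-degree estimators that must work for every vector with the same entry magnitudes as $\mathbf v$, in any order. Likewise, $N_{\rm gene}$ limits those that must work for every vector with the same gene norms, in any order.

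**Corollary 4.1 (the largest possible gain).**

(a) For all $\mathbf v$ and $\mu$, we have $N^*\le N_{\rm ent}\wedge N_{\rm gene}$. For $\varepsilon\in(0,1/4]$,

$$
N_{\rm ent}\big(\mathbf v,(1-2\varepsilon)\mu\big)\ \le\ \frac{T\,N^*(\mathbf v,\mu)}{\varepsilon^2}\ \wedge\ \frac{4N^*(\mathbf v,\mu)^2}{\varepsilon^4\mu^2}.
$$

(b) For $T=k\ge4$ and $G\ge k+1$, there is a vector with $2k$ nonzero entries such that, at $\mu=1/2$,

$$
N^*\le16k,\qquad N_{\rm ent}\ge k^2,\qquad N_{\rm gene}\ge k^2/4.
$$

Thus, at fixed accuracy, grouping can reduce the threshold to the order of its square root, and no further. It also saves at most a factor of order $T$. Polynomial gains therefore lie outside the regime $T=o(\log G)$.

**Corollary 4.2 (power-law programs).** Fix $\alpha\in[0,1)$ and $\mu\in(0,1)$. Suppose $s$ genes are active, and gene $g\le s$ has energy proportional to $g^{-\alpha}$, spread evenly over $k$ cell types. With constants depending only on $\alpha$ and $\mu$,

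$$
N^*\asymp p\wedge\big\{sk\vee s^{2-2\alpha}(k^2\wedge T)\big\},
$$

$$
N_{\rm ent}\asymp p\wedge\{sk\vee s^{2-2\alpha}k^2\},\qquad N_{\rm gene}\asymp p\wedge\{sT\vee s^{2-2\alpha}T\}.
$$

For flat loadings, $\alpha=0$ and $N^*\asymp N_{\rm ent}\wedge N_{\rm gene}$. For $\alpha=3/4$, $k=s$ and $T=s^{3/2}$, both single-level thresholds have order $s^{5/2}$. In that case $N^*\asymp s^2$, which is the number of nonzero loadings.

## 5. Discussion

The benefit of hierarchical sparsity depends on how the signal is distributed. One level can supply an estimate accurate enough to expose signal at another level. Flat loadings do not show this effect, because all their active entries become visible at once.

Our results concern one component, Gaussian data with known noise variance, and equal group sizes within each level. The two bounds are valid for every $\theta$, but their ratio contains the factor $(1+\theta)^2$. We have not optimized the logarithmic factors or the power of $D$. The constants in Algorithm 1 were chosen for the proof and have not been tested numerically.

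## Appendix A: Proof of the Upper Bound

### A.1 Proof of Lemma 3.1

The nodes of one level partition $[p]$, so $\sum_{U\in\mathcal P_l}\omega_Ue_U\le F$ for each $l$. This gives (a) and the first inequality of (b). For a visible node, $\omega_Ue_U=e_U\wedge(\gamma e_U^2/|U|)\ge1/\gamma$.

For (c), $\gamma_0\ge1$ because $e_U\le1$. For $\gamma<\gamma_0$ we have $F(\gamma)=0$, so $N^*\ge\gamma_0^2$. If $\gamma<\sqrt p$, then $N_\gamma<p$. If $\gamma\ge\sqrt p$, the root is visible and $F(\gamma)\ge1\wedge(\gamma/p)$. In that case $F(\gamma)<1$ implies $N_\gamma\le p$. ∎

### A.2 Proof of Theorem 3.1

Put $N_0=n_0\theta^2/(1+\theta)^2$ and $m_t=\langle\hat{\mathbf v}^{(t)},\mathbf v\rangle^2$. The hypothesis gives

$$
n_0\ \ge\ N_0\ \ge\ C_1\ell N^*/\varepsilon^2, \tag{A.1}
$$

where the absolute constant $C_1$ can be made as large as needed.

**Step 1: initialization.** We use the standard Gaussian bounds for quadratic forms and sample covariance matrices (Laurent and Massart, 2000; Vershynin, 2018, Section 4.7). With probability at least $1-Cpe^{-\ell}$,

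$$
\big|\operatorname{tr}\hat\Sigma_{UU}-|U|-\theta e_U\big|\le C(1+\theta)\sqrt{|U|\ell/n_0}
$$

for all nodes, and the same bound holds for $\|\hat\Sigma_{UU}-\Sigma_{UU}\|$ for all nodes with $|U|\ell\le n_0$. By (A.1), the right side is at most $\theta\sqrt{|U|}/(20\sqrt{N^*})$.

Some node has $e_U/\sqrt{|U|}=1/\gamma_0\ge1/\sqrt{N^*}$. The selected node therefore satisfies

$$
e_{\hat U}\ge0.9\sqrt{|\hat U|/N^*}.
$$

In particular $|\hat U|\le2N^*$, so the spectral bound applies and gives $\|\hat\Sigma_{\hat U\hat U}-\Sigma_{\hat U\hat U}\|\le\theta e_{\hat U}/10$.

Consequently, $\hat\Sigma_{\hat U\hat U}-\mathbf I$ has top eigenvalue at least $0.9\,\theta e_{\hat U}$. Its other eigenvalues have modulus at most $0.1\,\theta e_{\hat U}$. Its top eigenvector has squared cosine at least $0.8$ with $\mathbf v_{\hat U}$.

With probability at least $1-2/p$, the Gaussian starting vector has norm at most $p$, and its component along this eigenvector has modulus at least $1/p$. After $R$ steps, the tangent of its angle to the eigenvector is at most $p^29^{-R}\le9^{-3}$. Hence

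$$
m_0\ \ge\ e_{\hat U}/2\ \ge\ 0.4/\sqrt{N^*}.
$$

**Step 2: one multiplication.** Condition on the past, and suppose $m=m_{t-1}\ge0.4/\sqrt{N^*}$. By orthogonal invariance,

$$
\mathbf X^{(i)}=\sqrt{\theta/3}\,\mathbf q\mathbf v^\top+\mathbf Z^{(i)},\qquad i=1,2,3,
$$

with independent standard Gaussian noise matrices. Therefore

$$
\mathbf y=b\mathbf v+\mathbf z,\qquad\mathbf y'=b\mathbf v+\mathbf z',\qquad b=\sqrt{\theta/3}\,\langle\mathbf q,\boldsymbol\xi\rangle,
$$

where $\mathbf z,\mathbf z'\sim N(0,\mathbf I_p)$ and $b,\mathbf z,\mathbf z'$ are independent.

Let $a=\sqrt{\theta/3}\,\langle\hat{\mathbf v}^{(t-1)},\mathbf v\rangle$. The vector $\mathbf X^{(1)}\hat{\mathbf v}^{(t-1)}$ is $a\mathbf q$ plus standard Gaussian noise. Regressing $\mathbf q$ on it gives

$$
\langle\mathbf q,\boldsymbol\xi\rangle=\frac{a\chi+\zeta}{\sqrt{1+a^2}},\qquad\chi^2\sim\chi^2_{n_0},\quad\zeta\sim N(0,1).
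$$

By (A.1), $a^2n_0\ge N_0m/3\ge32\ell$. With probability at least $1-3e^{-\ell}$ we have $\chi\ge\frac34\sqrt{n_0}$ and $|\zeta|\le\sqrt{2\ell}$. Then $|a\chi+\zeta|\ge|a|\sqrt{n_0}/2$, and so $b^2\ge N_0m/36$.

Set $\gamma=4N^*m$. Since $h+1\le\ell$, condition (A.1) yields

$$
\frac{b^2}\gamma\ \ge\ \frac{N_0}{144N^*}\ \ge\ \frac{128\,\ell}{\varepsilon^2}\vee\frac3\beta. \tag{A.2}
$$

**Step 3: the weights.** Put $x_U=b^2e_U$. By the noncentral chi-square inequality (Birgé, 2001, Lemma 8.1), with probability at least $1-4pe^{-\ell}$ all nodes satisfy

$$
|S_U-x_U|\le2\sqrt{(|U|+2x_U)\ell}+2\ell\le\frac{x_U}2+8\ell\sqrt{|U|}.
$$

A node that passes the threshold then has $S_U\le3x_U$. Thus $w_U\le3\beta b^2e_U/|U|$ for every node.

A node that is visible at level $\gamma$ has $x_U\ge48\ell\sqrt{|U|}$, by (A.2). It therefore has $S_U\ge x_U/3$ and passes the threshold. Using (A.2) again, $w_U\ge\omega_U(\gamma)$.

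Let $A=\sum_jW_jv_j^2$. These two bounds give $A\ge F(\gamma)$ and

$$
\sum_jW_j^2\le\sum_U|U|w_U^2\le3\beta b^2\sum_Uw_Ue_U\le3\beta(h+1)b^2A=\frac{\varepsilon^2}{64}\,b^2A.
$$

**Step 4: the new overlap.** We have $\gamma\ge1.6\sqrt{N^*}>\gamma_0$. Lemma 3.1(b) gives $\gamma A\ge1$, and (A.2) gives $b^2A\ge128\ell/\varepsilon^2$.

Let $\mathbf r=(W_jy'_j)_j$. The weights lie in $[0,1]$ and are independent of $\mathbf z'$. By Gaussian concentration, with probability at least $1-3e^{-\ell}$,

$$
|\langle\mathbf r,\mathbf v\rangle|\ge|b|A-\sqrt{2\ell A}\ge(1-\varepsilon/8)|b|A,
$$

$$
\|\mathbf r\|\le|b|\sqrt A+\Big(\sum_jW_j^2\Big)^{1/2}+\sqrt{2\ell}\le(1+\varepsilon/4)|b|\sqrt A.
$$

It follows that $m_t\ge(1-\varepsilon)A\ge(1-\varepsilon)F(\gamma)$.

**Step 5: induction.** We have $F(\gamma)\ge F(\gamma_0)\ge1/\gamma_0\ge1/\sqrt{N^*}$. Hence $m_t\ge0.4/\sqrt{N^*}$, and Step 2 applies in the next round.

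If $F(\gamma)<\mu$, then $N_\gamma\le N^*<\gamma^2$. This forces $F(\gamma)\ge\gamma/N^*=4m_{t-1}$. In either case,

$$
m_t\ \ge\ \big((1-\varepsilon)\mu\big)\wedge(2m_{t-1}).
$$

Since $N^*\le p$, we have $2^Rm_0\ge1$, and so $m_R\ge(1-\varepsilon)\mu$. The total failure probability is at most $2/p+CRpe^{-\ell}\le C/p$. ∎

## Appendix B: Proof of the Lower Bound

For a random vector, let $\kappa_k$ denote its $k$th cumulant tensor. Section B.1 reduces the theorem to bounds on $\|\kappa_k\|_F$. Sections B.2 and B.3 prove these bounds.

### B.1 From cumulants of the loadings to estimation error

**Lemma B.1.** Let the loading vector $\tilde{\mathbf v}$ in (2.1) be any random unit vector independent of $(\mathbf q,\mathbf Z)$. Suppose that, for some $B\ge1$ and $\rho>0$,

$$
\|\kappa_k\|_F\le k!\,\sqrt B\,\rho^{-k},\qquad1\le k\le D+2. \tag{B.1}
$$

Then every matrix $\mathbf f$ of polynomials of degree at most $D$ satisfies

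$$
\mathbb E\|\mathbf f(\mathbf X)-\tilde{\mathbf v}\tilde{\mathbf v}^\top\|_F^2\ \ge\ 1-\|\mathbb E\tilde{\mathbf v}\tilde{\mathbf v}^\top\|_F^2-\frac{B^2}{\rho^4}\sum_{1\le k\le D/2}\Big(\frac{CD^4n\theta^2B}{\rho^4}\Big)^k.
$$

*Proof.* We use Theorem 2.2 of Schramm and Wein (2022), written in terms of joint cumulants. Let $Y=S+Z$, where $Z$ is standard Gaussian and independent of $(x,S)$, and all moments are finite. Every polynomial $f$ of degree at most $D$ satisfies

$$
\mathbb E(f(Y)-x)^2\ \ge\ \mathbb Ex^2-\sum_{d=0}^D\frac1{d!}\sum_{i_1,\dots,i_d}\kappa(x,S_{i_1},\dots,S_{i_d})^2.
$$

Take $S=\sqrt\theta\,\mathbf q\otimes\tilde{\mathbf v}$ and sum over the targets $x=\tilde v_i\tilde v_j$. The risk is at least $1-\sum_{d\le D}\|\mathcal K_d\|_F^2/d!$, where $\mathcal K_d$ is the joint cumulant tensor of $\tilde{\mathbf v}\otimes\tilde{\mathbf v}$ and $d$ copies of $S$. In particular, $\mathcal K_0=\mathbb E\tilde{\mathbf v}\tilde{\mathbf v}^\top$.

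We expand $\mathcal K_d$ by the formula of Leonov and Shiryaev (1959). It writes a joint cumulant of products as a sum over the partitions of the individual factors that connect all the products. Each partition contributes the product of the cumulants of its blocks. Here each contribution is a tensor product with reordered modes, so its Frobenius norm is the product of the norms of its factors.

A block that mixes factors $\mathbf q$ and $\tilde{\mathbf v}$ contributes zero, by independence. A block of factors $\mathbf q$ contributes zero unless it is a pair. A pair contributes $\mathbf I_n$, whose Frobenius norm is $\sqrt n$. Hence $d=2k$ is even, and there are $(2k-1)!!$ pairings.

Fix a pairing. It groups the $2k+2$ factors $\tilde{\mathbf v}$ into $k+1$ couples, one of which is the target. A partition $\sigma$ of these factors must connect the couples. The incidence multigraph between couples and blocks has $k+1+|\sigma|$ vertices and $2k+2$ edges. It is connected, so $|\sigma|\le k+2$.

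By (B.1), the partition $\sigma$ contributes at most $B^{(k+2)/2}\rho^{-2k-2}\prod_{I\in\sigma}|I|!$. For a set of $M$ elements, $\sum_\sigma\prod_{I\in\sigma}|I|!\le2^{M-1}M!$, because every partition into ordered blocks arises by cutting a permutation. Therefore

$$
\|\mathcal K_{2k}\|_F\le\theta^kn^{k/2}(2k-1)!!\;2^{2k+1}(2k+2)!\;B^{(k+2)/2}\rho^{-2k-2}.
$$

Now square and divide by $(2k)!$. The lemma follows from $((2k-1)!!)^2\le(2k)!$ and from $(2k+2)!\le(12D^2)^k$ for $1\le k\le D/2$. ∎

### B.2 The effect of one random permutation

Fix $\rho>0$ and $K=D+2$. We work with formal power series modulo terms of degree greater than $K$. Write $f(\mathbf z)=\sum_{k\le K}\langle A_k,\mathbf z^{\otimes k}\rangle$ with symmetric tensors $A_k$, and define

$$
\|f\|_\rho=\sum_{k\le K}\rho^k\|A_k\|_F.
$$

This norm has two properties.

- **(N1)** $\|fg\|_\rho\le\|f\|_\rho\|g\|_\rho$, because symmetrization does not increase the Frobenius norm.
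- **(N2)** Distinct monomials of the same degree have orthogonal tensors. So if $f_1,\dots,f_M$ are obtained from $f$ by renaming variables and share no monomial, then $\|\sum_if_i\|_\rho=\sqrt M\,\|f\|_\rho$.

**Lemma B.2.** Let $\psi_1,\dots,\psi_d$ be series with zero constant term and $\|\psi_a\|_\rho\le\delta\le1/(200\sqrt K)$. Put $\bar s=d^{-1}\sum_a\|\psi_a\|_\rho$. For disjoint sets of variables $\mathbf z_1,\dots,\mathbf z_d$ and a uniform permutation $\pi$ of $[d]$, let

$$
\Phi=\mathbb E_\pi\prod_{i=1}^d\big(1+\psi_{\pi(i)}(\mathbf z_i)\big).
$$

Then $\|\log\Phi\|_\rho\le(1+110\delta)\sqrt d\,\bar s$.

*Proof.* Let $\bar\psi=d^{-1}\sum_a\psi_a$ and $\eta_a=(\psi_a-\bar\psi)/(1+\bar\psi)$. Then $\sum_a\eta_a=0$. By (N1), $\|\eta_a\|_\rho\le3\delta$ and $d^{-1}\sum_a\|\eta_a\|_\rho\le3\bar s$. We factor

$$
\Phi=(1+Q)\prod_i\big(1+\bar\psi(\mathbf z_i)\big),\qquad Q=\sum_{\emptyset\ne J\subseteq[d]}Q_J,\qquad Q_J=\mathbb E_\pi\prod_{i\in J}\eta_{\pi(i)}(\mathbf z_i).
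$$

Only sets with $r=|J|\le K$ contribute. Put $(d)_r=d!/(d-r)!$. Möbius inversion over the partitions $\sigma$ of $J$ gives

$$
Q_J=\frac1{(d)_r}\sum_\sigma\ \prod_{I\in\sigma}\Big[(-1)^{|I|-1}(|I|-1)!\sum_a\prod_{i\in I}\eta_a(\mathbf z_i)\Big].
$$

A partition with a singleton block contributes zero. In particular, $Q_J=0$ when $r=1$. The remaining partitions have at most $r/2$ blocks.

For a block $I$, the sum over $a$ has norm at most $3d\bar s(3\delta)^{|I|-1}$, which is at most $d(3\delta)^{|I|}$. Use the first bound for one block and the second for the others. Since $\sum_\sigma\prod_I(|I|-1)!=r!$,

$$
\|Q_J\|_\rho\le\frac{r!\,d^{r/2}}{(d)_r}\,3\bar s\,(3\delta)^{r-1}.
$$

Every monomial of $Q_J$ involves variables from exactly those $\mathbf z_i$ with $i\in J$. So (N2) applies to the $\binom dr$ sets of size $r$. Using $\binom dr\ge(d/r)^r$, we obtain

$$
\Big\|\sum_{|J|=r}Q_J\Big\|_\rho\le\Big(\frac{d^r}{\binom dr}\Big)^{1/2}3\bar s\,(3\delta)^{r-1}\le9\bar s\delta\,r\,(3\delta\sqrt r)^{r-2}.
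$$

Since $3\delta\sqrt K\le1/2$, summing over $r\ge2$ gives $\|Q\|_\rho\le54\bar s\delta\le1/2$. Hence $\|\log(1+Q)\|_\rho\le108\bar s\delta$. Finally, (N1) and (N2) give

$$
\Big\|\sum_i\log\big(1+\bar\psi(\mathbf z_i)\big)\Big\|_\rho\le(1+2\delta)\sqrt d\,\bar s.
$$

Adding the last two bounds proves the lemma. ∎

### B.3 Proof of Theorem 3.2

Write $F=F(\gamma)$ and set

$$
B=1\vee\gamma F,\qquad\delta=\frac1{200(h+\sqrt K)},\qquad\rho^2=\frac{\delta\gamma}2.
$$

Note that $N_\gamma=\gamma^2/B$.

**Step 1: the conditional law.** Let $\mathcal S_0$ consist of the root and all nodes that contain a visible node. Let $\mathcal S$ consist of $\mathcal S_0$ and all nodes contained in a resolved node. Containment includes equality. Every ancestor of a node in $\mathcal S$ is in $\mathcal S$, and no node outside $\mathcal S$ is visible.

The side information specifies exactly the images of the nodes in $\mathcal S$ and the signs of the singletons in $\mathcal S$. We condition on it. After applying a fixed symmetry, we may assume that these nodes and signs are unchanged.

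Let $\mathbf u$ be the restriction of $\mathbf v$ to the union of the resolved nodes. Then $\|\mathbf u\|^2\le F$, and $\tilde{\mathbf v}$ agrees with $\mathbf u$ on that union.

Call a child of $U\in\mathcal S$ *free* if it is not in $\mathcal S$. The free children, taken over all $U\in\mathcal S$, partition the remaining coordinates. Independently for each $U\in\mathcal S$, its free children are permuted uniformly, and each receives an independent uniform symmetry of its own.

Let $\mathcal F$ be the set of nodes in $\mathcal S$ that have a free child. For $U\in\mathcal F$, let $d_U$ be the number of its free children, $t_U$ their common size, and $f_U$ their total energy. A coordinate in one of these children has second moment $f_U/(d_Ut_U)$ and an independent uniform sign. Consequently,

$$
\|\mathbb E\tilde{\mathbf v}\tilde{\mathbf v}^\top\|_F^2=\|\mathbf u\|^4+V,\qquad V=\sum_{U\in\mathcal F}\frac{f_U^2}{d_Ut_U}. \tag{B.2}
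$$

**Step 2: a bound on $V$.** By Lemma 3.1(a) and (b), there are at most $(h+1)\gamma F$ visible nodes. Hence $|\mathcal S_0|\le1+h(h+1)\gamma F$.

A node $U\in\mathcal F$ is not contained in a resolved node. Therefore $U$ and all its non-free children lie in $\mathcal S_0$. There are two cases.

- Suppose at least half the children of $U$ are free. Then its term in $V$ is at most $2e_U^2/|U|$. This is less than $2/\gamma^2$ if $U$ is not visible. It equals $2\omega_Ue_U/\gamma$ if $U$ is visible, since $U$ is not resolved.
- Suppose fewer than half are free. Each free child has energy less than $\sqrt{t_U}/\gamma$, so the term is at most $d_U/\gamma^2$. Moreover, $d_U$ is less than the number of children of $U$ in $\mathcal S_0$.

Summing over $U$ gives

$$
V\ \le\ \frac{3|\mathcal S_0|}{\gamma^2}+\frac{2(h+1)F}\gamma\ \le\ \frac{13h^2B}{\gamma^2}\ =\ \frac{13h^2}{N_\gamma}. \tag{B.3}
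$$

**Step 3: nodes outside $\mathcal S$.** For $U\notin\mathcal S$, let $1+\psi_U$ be the moment generating function of the image of $\mathbf v_U$ under a uniform symmetry of $U$. We claim that, if $U$ is $i$ levels above the singletons,

$$
\|\psi_U\|_\rho\ \le\ (1+114\delta)^i\,\frac{\rho^2e_U}{\sqrt{|U|}}\ \le\ \frac{2\rho^2e_U}{\sqrt{|U|}}\ \le\ \delta. \tag{B.4}
$$

The second inequality holds because $114\delta h\le0.57<\log2$. The third holds because $U$ is not visible. We prove the first by induction on $i$.

For a singleton $\{j\}$, we have $\psi_U(z)=\cosh(v_jz)-1$ and $\rho|v_j|\le1$. Hence $\|\psi_U\|_\rho\le\rho^2v_j^2$.

Now let $U$ have $d$ children. They all lie outside $\mathcal S$, so Lemma B.2 applies with

$$
\bar s\le(1+114\delta)^{i-1}\frac{\rho^2e_U}{d\sqrt{|U|/d}}.
$$

It gives

$$
x:=\|\log(1+\psi_U)\|_\rho\le(1+110\delta)(1+114\delta)^{i-1}\frac{\rho^2e_U}{\sqrt{|U|}}\le2\delta.
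$$

By (N1), $\|\psi_U\|_\rho\le e^x-1\le(1+2\delta)x$. Since $(1+2\delta)(1+110\delta)\le1+114\delta$, the claim follows.

**Step 4: the cumulant bound.** By the independence in Step 1,

$$
\log\mathbb E\,e^{\langle\mathbf z,\tilde{\mathbf v}\rangle}=\langle\mathbf z,\mathbf u\rangle+\sum_{U\in\mathcal F}L_U(\mathbf z).
$$

Each $L_U$ is an even series in the variables of the free children of $U$. Lemma B.2 and (B.4) give

$$
\|L_U\|_\rho\le\frac{4\rho^2f_U}{\sqrt{d_Ut_U}}.
$$

Different $L_U$ use disjoint variables, so their terms of any fixed degree are orthogonal. The degree-$k$ term of the whole series is $\langle\kappa_k,\mathbf z^{\otimes k}\rangle/k!$. For $2\le k\le K$, (B.3) therefore yields

$$
\frac{\rho^k\|\kappa_k\|_F}{k!}\le\Big(\sum_{U\in\mathcal F}\|L_U\|_\rho^2\Big)^{1/2}\le4\rho^2\sqrt V\le2\sqrt{13}\,\delta h\sqrt B\le\sqrt B.
$$

For $k=1$, we have $\rho\|\kappa_1\|=\rho\|\mathbf u\|\le\sqrt{\gamma F}\le\sqrt B$. This proves (B.1) for the conditional law.

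**Step 5: conclusion.** Our choices give

$$
\frac B{\rho^4}=\frac4{\delta^2N_\gamma},\qquad\frac{B^2}{\rho^4}=\frac4{\delta^2}\big(F\vee\gamma^{-1}\big)^2,\qquad\delta^{-4}\le C(D+h^2)^2.
$$

If $c$ in (3.2) is small enough, the ratio of the geometric series in Lemma B.1 is at most $\varepsilon\delta^2/8$. The last term in that lemma is then at most

$$
\varepsilon\big(F\vee\gamma^{-1}\big)^2\le\varepsilon F^2+1/N_\gamma.
$$

Together with (B.2) and (B.3), this bounds the conditional risk below by $1-(1+\varepsilon)F^2-14h^2/N_\gamma$. Averaging over the side information completes the proof. ∎

## Appendix C: Proofs for Section 4

Let $F_{\rm ent}$ and $F_{\rm gene}$ be the functions that define the two single-level thresholds. The function $F_{\rm ent}$ is obtained from $F$ by omitting the gene nodes. The function $F_{\rm gene}$ is obtained by omitting the singletons, because an entry of an evenly spread gene is visible only when that gene is resolved. Write $e_g$ for the energy of gene $g$.

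### C.1 Proof of Corollary 4.1

(a) Both single-level functions are at most $F$. Hence $N^*\le N_{\rm ent}\wedge N_{\rm gene}$.

For the first upper bound on $N_{\rm ent}$, put $\gamma'=\gamma\sqrt T/\varepsilon$. In a gene that is visible at level $\gamma$, the entries with $v_j^2<1/\gamma'$ carry energy at most $T/\gamma'\le\varepsilon e_g$. Every other gene contributes no more to $F(\gamma)$ than to $F_{\rm ent}(\gamma')$. Hence

$$
F_{\rm ent}(\gamma')\ge(1-\varepsilon)F(\gamma).
$$

If $F_{\rm ent}(\gamma')<(1-2\varepsilon)\mu$, it follows that $F(\gamma)<\mu$ and

$$
\gamma'^2\wedge\frac{\gamma'}{F_{\rm ent}(\gamma')}\le\frac T{\varepsilon^2}N_\gamma\le\frac T{\varepsilon^2}N^*.
$$

For the second bound, take $\gamma=2N^*$. Then $N_\gamma\ge\gamma>N^*$, so $F(\gamma)\ge\mu$. Put $\gamma'=\gamma/(\varepsilon^2\mu)$. If $\gamma e_g/T\ge\varepsilon\mu$, the entries of gene $g$ with $v_j^2<1/\gamma'$ carry energy at most $\varepsilon e_g$. All other genes have $\omega_g(\gamma)<\varepsilon\mu$. Hence

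$$
F_{\rm ent}(\gamma')\ge(1-\varepsilon)F(\gamma)-\varepsilon\mu\ge(1-2\varepsilon)\mu.
$$

It follows that $N_{\rm ent}(\mathbf v,(1-2\varepsilon)\mu)\le\gamma'^2$.

(b) Give one gene $k$ entries with $v_j^2=1/(4k)$. Give each of $k$ other genes a single entry with $v_j^2=3/(4k)$.

If $\gamma<4\sqrt k$, then $N_\gamma<16k$. If $4\sqrt k\le\gamma<4k$, the first gene is visible and $F(\gamma)\ge\gamma/(16k)$. If $\gamma\ge4k$, then $F(\gamma)=1$. Thus $N^*\le16k$.

At $\gamma=k<\sqrt p$, neither the root nor any singleton is visible. Hence $N_{\rm ent}\ge k^2$.

At $\gamma=k^2/8$, the root and the $k$ small genes have weights at most $1/8$. Hence $F_{\rm gene}(\gamma)\le1/4+3/32<1/2$, and $N_{\rm gene}\ge(k^4/64)\wedge(k^2/4)=k^2/4$. ∎

### C.2 Proof of Corollary 4.2

We have $e_g=e_1g^{-\alpha}$, with $e_1\asymp s^{\alpha-1}$ and $e_s\asymp1/s$.

*Lower bound.* Lemma 3.1(c) gives $N^*\ge\gamma_0^2=p\wedge\{(k^2\wedge T)/e_1^2\}$. Also,

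$$
F(\gamma)\le\sum_ge_g\Big(1\wedge\frac{\gamma e_g}k\Big)+\frac\gamma p.
$$

Take $\gamma=xsk$ with $x\in(0,1)$. The genes with $g\le\sqrt x\,s$ carry energy $O(x^{(1-\alpha)/2})$. The other genes have $\gamma e_g/k=O(\sqrt x)$, and $\gamma/p\le x$. Thus $F(\gamma)<\mu$ for a small constant $x$. Since $N^*\ge1$, this gives $N^*\ge xsk$.

*Upper bound.* We always have $N^*\le p$, and $F(\gamma)=1$ for $\gamma\ge k/e_s$. Three ranges remain.

- If $\gamma<(k\wedge\sqrt T)/e_1$, then $N_\gamma\le(k^2\wedge T)/e_1^2$.
- If $\sqrt T/e_1\le\gamma<k/e_1$, then $T<k^2$ and the first gene is visible. This gives $N_\gamma\le T/e_1^2$.
- If $k/e_1\le\gamma<k/e_s$, then $\alpha>0$ and the nonzero entries of the first $\lfloor(\gamma e_1/k)^{1/\alpha}\rfloor$ genes are visible. Hence $F(\gamma)\gtrsim e_1(\gamma e_1/k)^{(1-\alpha)/\alpha}$. The resulting bound on $\gamma/F(\gamma)$ is a multiple of a power of $\gamma$, so it is largest at an endpoint. The endpoint values have orders $k/e_1^2$ and $sk$.

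Since $k\le k^2\wedge T$ and $sk\le p$, the formula for $N^*$ follows. Omitting the gene nodes from the argument gives $N_{\rm ent}$. Setting $k=T$ gives $N_{\rm gene}$. ∎

## References

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Birgé, L. (2001). An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics*, IMS.

Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. *COLT*.

Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* 27.

Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. *Ann. Statist.* 41.

Deshpande, Y. and Montanari, A. (2014). Information-theoretically optimal sparse PCA. *ISIT*.

Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. *Found. Comput. Math.* 24.

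Even, B., Giraud, C. and Verzelen, N. (2025). Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables. Preprint.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. Preprint.

Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. *J. Amer. Statist. Assoc.* 104.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* 4.

Ma, Z. (2013). Sparse principal component analysis and iterative thresholding. *Ann. Statist.* 41.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

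Wang, G., Lou, M. and Pananjady, A. (2023). Do algorithms and barriers for sparse principal component analysis extend to other structured settings? arXiv:2307.13535.

Xiao, L. and Xiao, L. (2024). Sparse and integrative principal component analysis for multiview data. *Electron. J. Stat.* 18.

Xu, M., Wang, J. and Eldar, Y. C. (2025). Sparse principal component analysis with energy profile dependent sample complexity. arXiv:2512.15191.

Xu, Q., Lei, J. and Roeder, K. (2026). Sparse group principal component analysis via double thresholding with application to multi-cellular programs. arXiv:2602.04178.
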